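# How Far Subfamilies Can Underestimate the Reconstruction Loss of a Statistic

Claude

*Autonomous unpublished manuscript*

### Sharp exponents for tagged shuffle models and finite experiments

**Abstract.** Shvets computed the leading term of the Le Cam deficiency of a finite tag in a shuffle model with one message bundle, and found three hypotheses whose coefficient is $4/3$ times that of the worst pair. We determine how large such a gap can be. Take $k\ge3$ hypotheses, at most $K$ tags, and $2\le t<k$. In the worst case, the family coefficient exceeds the largest coefficient of a $t$-element subfamily by a factor of order
$$K^{(k-t)/(k-2)},$$
with constants depending only on $k$. Up to such constants, we describe all possible sequences of these ratios. For collinear scores the largest family–pair ratio is exactly $K$, and three hypotheses attain it. The same exponent governs arbitrary finite experiments, without passage to a limit. There the bound is sharp when $K$ is replaced by the number of sample points minus the number of values of the statistic. When $K$ is the number of values, it holds up to a factor logarithmic in the loss. Finally, if the tag set may grow with the number $N$ of messages, a family can have loss of order $N^{-1/2}$ while every proper subfamily has loss $O(N^{-1})$. The upper bounds rest on Minkowski's existence theorem for polytopes.

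## 1. Introduction

**The question.** A statistic that is sufficient for every pair in a finite family is sufficient for the whole family [HS]. How much of this survives when sufficiency is only approximate? For a set $T$ of hypotheses, the reconstruction loss, or deficiency, of the statistic is
$$\delta_T=\min_{\mathsf M}\max_{\vartheta\in T}d_{\rm TV}(\mathsf MQ_\vartheta,P_\vartheta).$$
Here $P_\vartheta$ is the law of the data, $Q_\vartheta$ is the law of the statistic, and $\mathsf M$ is a Markov kernel.

In the bundle model of Shvets [Sh], the data are a tag and a histogram of $N$ messages, and the statistic is the tag. The loss is $\mathcal V_TN^{-r/2}+o(N^{-r/2})$ for an integer $r$ fixed by the model. Write $\delta_{(t)}$ and $\mathcal V_{(t)}$ for the maxima of $\delta_T$ and $\mathcal V_T$ over $|T|=t$. An example with two tags has $\mathcal V_{(3)}/\mathcal V_{(2)}=4/3$ [Sh, Prop. 5.5]. In a rare-event channel the family–pair ratio approaches two [Sh, Props. 7.6–7.7]. We ask how large the ratio can be in the bundle model, and what is gained by examining triples or larger subfamilies.

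**Why larger subfamilies matter.** Suppose that the tag law of one hypothesis is a mixture of the tag laws of all the others. The test of that hypothesis against the mixture is then tied at every tag, so the histogram is useful at all tags simultaneously. Once a hypothesis is removed, a single decision problem may be able to exploit only a small part of this information. This gives our lower bounds. The harder task is to show that some subfamily can always exploit a definite part, however the tags are arranged.

**Results.** For $2\le t<s$ put
$$\gamma(s,t)=\frac{s-t}{s-2}.$$
Theorem 4.3 shows that every bundle model with $k$ hypotheses and at most $K$ tags satisfies
$$\mathcal V_{(s)}\le C_kK^{\gamma(s,t)}\,\mathcal V_{(t)}\qquad(2\le t<s\le k).$$
It also shows that, up to constants depending on $k$, these inequalities and monotonicity are the only constraints on the ratios $\mathcal V_{(t)}/\mathcal V_{(k)}$. With four hypotheses, for instance, pairs can miss a factor of order $K$ and triples a factor of order $\sqrt K$, and neither can miss more. For collinear scores, Proposition 4.1 replaces $4/3$ by the exact optimum $K$.

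The main tool is Theorem 3.3. It transfers the widths of finitely many faces of a convex body to bodies lying in coordinate subspaces.

Section 5 treats an arbitrary statistic from a finite set $X$ onto a set $Y$. Theorem 5.1 gives the sharp factor $(|X|-|Y|)^{\gamma(s,t)}$ for the losses themselves. Theorem 5.2 gives the factor $|Y|^{\gamma(s,t)}\log(2/\delta_{(s)})$, which does not involve $|X|$. Proposition 5.3 shows that, with a growing tag set, the family and its proper subfamilies can have different rates in $N$.

**Conventions.** The hypothesis set $\Theta$ has $k\ge3$ elements. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$. Total variation is half the $\ell^1$ distance. We regard $\mathbb R^T$ as a coordinate subspace of $\mathbb R^\Theta$. A *body* is a non-empty compact convex set, and sums of bodies are Minkowski sums. A body $A$ has support function $h_A$ and exposed faces $F_A(q)=\{\alpha\in A:\langle\alpha,q\rangle=h_A(q)\}$. Its *size* and its *face widths* are
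$$\|A\|=\sum_{\vartheta}\Bigl(\max_{\alpha\in A}\alpha_\vartheta-\min_{\alpha\in A}\alpha_\vartheta\Bigr),\qquad
\omega_A(q,v)=\max_{\alpha,\alpha'\in F_A(q)}\langle\alpha-\alpha',v\rangle .$$
Faces, size and face widths are additive and positively homogeneous in $A$. The derivative of $\tau\mapsto h_A(q+\tau v)$ jumps by $\omega_A(q,v)$ at $\tau=0$.

## 2. Deficiency of a subfamily

This section states the results of [Sh] that we use.

### 2.1 Finite experiments

Let a statistic map a finite set $X$ onto $Y$. Put $f_x=(P_\vartheta(x))_\vartheta$, and let $q_y$ be the sum of the $f_x$ over the fiber of $y$. Define
$$G(A)=\sum_xh_A(f_x)-\sum_yh_A(q_y).$$
Torgersen's criterion [To], in the normalisation of [Sh, Lemma 2.1 and (22)], reads
$$\delta_T=\max\{G(A):A\subset\mathbb R^T,\ \|A\|\le1\},\tag{1}$$
and a polytope attains the maximum. In [Sh] the body lies in a box $\prod_\vartheta[0,w_\vartheta]$ with $\sum w_\vartheta=1$. This is equivalent to $\|A\|\le1$, because $G$ is translation invariant.

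### 2.2 Leading coefficients

Consider a sequence of finite experiments with a fixed set $Y$ and fixed vectors $q_y=(a_{\vartheta,y})_\vartheta$. Suppose that on fiber $y$ the vector of densities with respect to a reference probability has the form
$$\rho_{y,N}\,q_y+\epsilon_NW_{y,N},\qquad\epsilon_N\downarrow0 .$$
Assume that $\rho_{y,N}\ge0$ has mean one and tends to one in probability. Assume also that $W_{y,N}$ converges weakly to $W_y$ with uniformly integrable norm. Then $\mathbb EW_y=0$, and [Sh, Prop. 4.2], applied to the coordinates in $T$, gives
$$\frac{\delta_{T}}{\epsilon_N}\longrightarrow\mathcal V_T=\max\{\Gamma(A):A\subset\mathbb R^T,\ \|A\|\le1\},\qquad
\Gamma(A)=\sum_y\mathbb E\,h_{F_A(q_y)}(W_y).\tag{2}$$
Every summand of $\Gamma$ is non-negative. By homogeneity,
$$G(B)\le\delta_T\|B\|,\qquad\Gamma(B)\le\mathcal V_T\|B\|\qquad(B\subset\mathbb R^T).\tag{3}$$

In the *bundle model*, tag $y$ has probability $a_{\vartheta,y}$. Given the tag, a bundle of $L$ messages with law $\nu_{\vartheta,y}$ is mixed with $N-L$ iid messages from a fixed positive law on a finite alphabet. One observes the tag and the histogram. The *order* $r$ is the first degree at which the factorial moments of the bundle differ between two hypotheses charging a common tag. We exclude the case where there is no such degree, in which the tag is sufficient.

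The assumptions above hold in this model with $\epsilon_N=N^{-r/2}$ [Sh, Prop. 4.2]. The scores are *collinear* if each $W_y$ is a scalar random multiple of a fixed vector. This always holds for a binary alphabet [Sh, §5.2].

### 2.3 Sign models

All our examples use the alphabet $\{-1,1\}$, a uniform background, and $L=r$. For $|u|\le1$, let $\nu^u$ be the bundle law of $r$ signs whose joint density relative to fair signs is $1+u\xi_1\cdots\xi_r$. By [Sh, Lemmas 3.1, 3.3 and 3.4], distinct laws $\nu^u$ first differ in degree $r$. By the same lemmas, the histogram law $R_N^u$ has density $1+u\,\Xi_N$ with respect to $R_N^0$, where
$$\Xi_N=\binom Nr^{-1}\sum_{|I|=r}\prod_{i\in I}\xi_i,\qquad
\mathbb E\,\Xi_N^2=\binom Nr^{-1},\qquad N^{r/2}\Xi_N\Rightarrow\mathrm{He}_r(Z).$$
Here $Z$ is standard normal and $\mathrm{He}_r$ is the Hermite polynomial.

A *sign model* has $\nu_{\vartheta,y}=\nu^{u_{\vartheta,y}}$. For such a model, (2) holds with
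$$\Gamma(A)=\kappa\sum_y\omega_A(q_y,v_y),\qquad v_y=(a_{\vartheta,y}u_{\vartheta,y})_\vartheta,\qquad\kappa=\tfrac12\mathbb E|\mathrm{He}_r(Z)|.\tag{4}$$
Its *one-sign version* replaces the histogram by a single sign of mean $\epsilon u_{\vartheta,y}$. As $\epsilon\downarrow0$, this version satisfies (2) and (4) with $\kappa=1/2$.

## 3. Transfer of faces to coordinate subspaces

### 3.1 Two volume estimates

We use Minkowski's existence theorem in the following form [Sc, §8.2]. Let $\sigma$ be a finitely supported positive measure on the unit sphere of $\mathbb R^t$, $t\ge2$, with barycentre zero and spanning support. Then there is a $t$-dimensional polytope whose outer facet normals are the atoms $u$ of $\sigma$ and whose facet areas are $\sigma(\{u\})$.

**Lemma 3.1 (Prescribed facets).** *Let $t\ge2$. Let $u_i\in\mathbb R^t$ be finitely many unit vectors, not necessarily distinct, and let $m_i\ge0$ satisfy $\sum m_i\le1$. There is a $t$-dimensional polytope $B$ with $\|B\|\le4t$ and $\operatorname{vol}_{t-1}F_B(u_i)\ge m_i$ for all $i$.*

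*Proof.* Form $\sigma$ by placing mass $m_i$ at each of $\pm u_i$ and mass one at each of $\pm e_1,\dots,\pm e_t$, adding masses that coincide. Let $B$ be the corresponding polytope, translated to contain the origin.

The projection of $B$ along $e_j$ has area $\frac12\int|\langle u,e_j\rangle|\,d\sigma\le2$. The Loomis–Whitney inequality [LW] bounds $(\operatorname{vol}_tB)^{t-1}$ by the product of these $t$ areas, so $\operatorname{vol}_tB\le4$. Since $h_B\ge0$,
$$\|B\|=\sum_j\bigl(h_B(e_j)+h_B(-e_j)\bigr)\le\int h_B\,d\sigma=t\operatorname{vol}_tB\le4t.\qquad\square$$

The next lemma is a rough form of Meyer's dual Loomis–Whitney inequality [Me].

**Lemma 3.2 (Large slices).** *Let $1\le p\le n$, and let $C\subset\mathbb R^n$ be a body. Suppose that for every set $U$ of $p$ coordinates, $C$ contains a translate of a body in $\mathbb R^U$ of $p$-volume at least $\lambda$. Then $\operatorname{vol}_nC\ge n^{-n}\lambda^{n/p}$.*

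*Proof.* Put
$$d_i=\max\{x_i-x_i':x,x'\in C,\ x_l=x_l'\text{ for all }l>i\}.$$
The Minkowski average of $n$ segments attaining these maxima lies in $C$. It is a parallelepiped with triangular edge matrix, so $\operatorname{vol}_nC\ge n^{-n}\prod_id_i$.

Consider a slice of $C$ parallel to $\mathbb R^U$. Once the coordinates in $U$ above $i$ are fixed, coordinate $i$ ranges over an interval of length at most $d_i$. Fubini's theorem therefore gives $\lambda\le\prod_{i\in U}d_i$. Multiplying over all $U$ yields $\prod_id_i\ge\lambda^{n/p}$. $\square$

### 3.2 The transfer theorem

**Theorem 3.3 (Face transfer).** *Let $2\le t<k$, and let $A\subset\mathbb R^\Theta$ be a body with $\|A\|\le1$. Let $(q^i,v^i)$ be finitely many pairs of linearly independent vectors, and put*
$$\Omega=\sum_i\frac{\omega_A(q^i,v^i)}{\operatorname{dist}(v^i,\mathbb Rq^i)} .$$
*There are polytopes $B_T\subset\mathbb R^T$, indexed by the $t$-element subsets of $\Theta$, such that*
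$$\sum_T\|B_T\|\lesssim\Omega^{\gamma(k,t)},\qquad
\sum_T\omega_{B_T}(q^i,v^i)\ge\omega_A(q^i,v^i)\quad\text{for every }i.\tag{5}$$

The idea is to give each $B_T$ a facet of prescribed area at every $q^i$. If these facets are all thin in the direction $v^i$, they have large transverse slices. Adding them to the face of $A$ then produces a very large facet, and a body of bounded size has room for few of those.

*Proof.* A face width is homogeneous in $v$. It is unchanged when $q$ is multiplied by a positive number or a multiple of $q$ is added to $v$. We may therefore take every pair orthonormal. Put $\omega_i=\omega_A(q^i,v^i)$, so that $\Omega=\sum\omega_i$. Discard the indices with $\omega_i=0$; if none remains, take $B_T=\{0\}$.

The squared $2\times2$ minors of an orthonormal pair $(q,v)$ sum to one. Hence there are coordinates $j\ne l$ with
$$\rho:=|q_jv_l-q_lv_j|\in[1/k,1].\tag{6}$$

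*The case $t=2$.* For the $i$th pair take the segment from $0$ to $(\omega_i/\rho)(q_le_j-q_je_l)$. It lies in $\mathbb R^{\{j,l\}}$ and is orthogonal to $q$. Its width against $v$ is $\omega_i$, and its size is at most $2k\omega_i$. Adding the segments assigned to each coordinate plane proves (5).

From now on $t\ge3$. Put $\beta=(k-2)/(t-2)>1$, so that $\gamma:=\gamma(k,t)=1-1/\beta$.

*Trial polytopes.* For each distinct vector $q$ among the $q^i$ let $m(q)=\sum_{i:q^i=q}\omega_i$. Apply Lemma 3.1 in $\mathbb R^T$ to the normalised non-zero projections $q_T$, with masses $m(q)/\Omega$. This gives polytopes $D_T\subset\mathbb R^T$ with
$$\|D_T\|\le4t,\qquad\operatorname{vol}_{t-1}F_{D_T}(q)\ge m(q)/\Omega\quad\text{whenever }q_T\ne0 .$$
The body $S=A+\sum_TD_T$ is $k$-dimensional and lies in a cube whose side depends only on $k$. Its surface area is at most that of the cube, so
$$\sum_q\operatorname{vol}_{k-1}F_S(q)\lesssim1.\tag{7}$$
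Fix $\eta>0$, and call $i$ *thin* if $\sum_T\omega_{D_T}(q^i,v^i)<\eta\omega_i$.

*A thin index forces a large facet.* Let $i$ be thin, write $(q,v)=(q^i,v^i)$, and choose $j,l$ as in (6). Put $J=\Theta\setminus\{j,l\}$ and
$$\Psi\alpha=(\alpha_J,\langle\alpha,v\rangle)\in\mathbb R^J\times\mathbb R .$$
Let $U\subseteq J$ and $T=U\cup\{j,l\}$. On $\mathbb R^T$, the map
$$\alpha\longmapsto\bigl(\alpha_U,\ \langle\alpha,v\rangle,\ \langle\alpha,q\rangle/|q_T|\bigr)$$
has determinant $\pm\rho/|q_T|$. Thus $\Psi$ multiplies area on the hyperplanes of $\mathbb R^T$ normal to $q_T$ by $\rho/|q_T|$. This factor is always at least $1/k$, and it is at most one when $T=\Theta$.

Take $|U|=t-2$. The body $\Psi F_{D_T}(q)\subset\mathbb R^U\times\mathbb R$ has volume at least $m(q)/(k\Omega)$. Its last coordinate ranges over an interval of length less than $\eta\omega_i$. It therefore has a slice $C_U\times\{z_U\}$ with
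$$\operatorname{vol}_{t-2}C_U\ge\lambda:=\frac{m(q)}{k\,\Omega\,\eta\,\omega_i}.$$
By Lemma 3.2, the body $C=\sum_UC_U\subset\mathbb R^J$ has volume $\gtrsim\lambda^\beta$.

Now $\Psi F_S(q)=\Psi F_A(q)+\sum_T\Psi F_{D_T}(q)$. The first summand contains a segment whose last coordinate varies by $\omega_i$. The remaining sum contains a translate of $C\times\{0\}$. Consequently
$$\operatorname{vol}_{k-1}F_S(q)\ \ge\ \omega_i\operatorname{vol}_{k-2}C\ \gtrsim\ \omega_i\Bigl(\frac{m(q)}{\Omega\eta\omega_i}\Bigr)^{\beta}\ \ge\ \frac{m(q)}{(\Omega\eta)^{\beta}}.\tag{8}$$
The last step uses $m(q)\ge\omega_i$ and $\beta\ge1$.

*Halving.* Sum (8) over the distinct vectors $q$ that carry a thin index. By (7),
$$\sum_{i\text{ thin}}\omega_i\le C_k(\Omega\eta)^\beta$$
for some $C_k\ge1$. Choose $\eta=(2C_k)^{-1/\beta}\Omega^{-\gamma}$, which makes the right side $\Omega/2$. The polytopes $\eta^{-1}D_T$ have total size $\lesssim\Omega^\gamma$, and they satisfy the width inequality in (5) at every index that is not thin.

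Repeat the construction for the thin indices alone, keeping the same $A$. Each round at least halves the remaining weight, so it removes an index and the process ends. Let $B_T$ be the sum of the polytopes in $\mathbb R^T$ from all rounds. All width inequalities then hold. The total size is $\lesssim\sum_{n\ge0}(2^{-n}\Omega)^\gamma\lesssim\Omega^\gamma$, because $\gamma\ge1/(k-2)$. $\square$

## 4. The largest gaps between leading coefficients

### 4.1 An extremal three-hypothesis example

**Proposition 4.1 (Ratio $K$).** *Every bundle model with $K$ tags and collinear scores satisfies $\mathcal V_\Theta\le K\mathcal V_{(2)}$. For all $K,r\ge1$, there is a sign model of order $r$ with three hypotheses and $K$ tags for which $\mathcal V_\Theta=K\mathcal V_{(2)}>0$.*

*Proof.* Write $W_y=H_yv_y$. Tag $y$ contributes $\mathbb E(H_y)_+\,\omega_A(q_y,v_y)$ to $\Gamma(A)$. If $\|A\|\le1$, then
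$$\omega_A(q_y,v_y)\le\max\{\langle z,v_y\rangle:|z|_1\le1,\ \langle z,q_y\rangle=0\}.$$
The maximum is attained at a vertex $z$ of a hyperplane section of the cross-polytope. Such a vertex lies on an edge of the cross-polytope, so it has at most two non-zero coordinates. The segment $[0,z]$ is thus admissible for a pair, and at tag $y$ it gains at least as much as $A$. Each tag therefore contributes at most $\mathcal V_{(2)}$.

For equality let $\Theta=\{0,1,2\}$ and $b=2/(K(K+1))$. For $1\le y\le K$ put
$$q_y=b\Bigl(\frac{K+1}2,\ y,\ K+1-y\Bigr),\qquad v_y=b\,(-1,1,1).$$
Each coordinate of $q_y$ sums to one over $y$ and is at least $b$, so these vectors define a sign model. The segment from $0$ to $(-\frac12,\frac14,\frac14)$ has size one and is orthogonal to every $q_y$. By (4), $\mathcal V_\Theta\ge K\kappa b$.

On each pair of coordinates, the $K$ vectors $q_y$ are positive and pairwise non-proportional. They expose non-overlapping pieces of the monotone upper-right boundary of any body $A$ in that plane. Hence
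$$\sum_y\omega_A(q_y,v_y)\le b\sum_y\|F_A(q_y)\|\le b\|A\|,$$
and $\mathcal V_{(2)}\le\kappa b$. $\square$

With two tags, as in the $4/3$ example, the optimum is therefore $2$. With three tags it is $3$.

### 4.2 The grid model

Let $\Theta=\{0,\dots,k-1\}$, $2\le s\le k$ and $M\ge1$. The tags are the vectors $y=(y_1,\dots,y_{k-1})$ with $y_2,\dots,y_{s-1}\in\{0,\dots,M-1\}$ and all other entries zero. There are $K_0=M^{s-2}$ of them. Put
$$a_{j,y}=\frac{2^{y_j/M}}{\sum_{y'}2^{y'_j/M}}\quad(j\ge1),\qquad a_{0,y}=\sum_{j=1}^{s-1}\lambda_ja_{j,y},$$
where $\lambda$ is a probability vector. All these weights lie in $[1/(2K_0),2/K_0]$.

We choose $\lambda$ with all entries at least $1/k$, and so that
$$\text{for each }j\ge1,\text{ the ratios }a_{0,y}/a_{j,y}\text{ are pairwise distinct.}\tag{9}$$
This is possible because the vector $(a_{l,y}/a_{j,y})_{1\le l<s}$ determines $y$. Condition (9) therefore excludes only finitely many proper linear subspaces of values of $\lambda$.

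The *grid model with parameters $(s,M)$* is the sign model with these weights, with $u_{0,y}=1$, and with $u_{j,y}=0$ for $j\ge1$. Its tag and histogram are independent under every hypothesis.

**Lemma 4.2 (Coefficients of the grid model).** *In this model,*
$$\kappa/2\le\mathcal V_{(t)}\le\kappa\quad(t\ge s),\qquad\mathcal V_{(t)}\le2^{t-1}\kappa M^{t-s}\quad(2\le t<s).$$

*Proof.* By (4), $\Gamma(A)=\kappa\sum_ya_{0,y}\,\omega_A(q_y,e_0)\le\kappa\|A\|$. The segment
$$A_*=\Bigl[0,\ \tfrac12\Bigl(e_0-\sum_j\lambda_je_j\Bigr)\Bigr]\tag{10}$$
uses $s$ coordinates, has size one, and is orthogonal to every $q_y$. It gives $\Gamma(A_*)=\kappa/2$.

Now let $|T|=t<s$, $A\subset\mathbb R^T$ and $\|A\|\le1$. If $0\notin T$, then $\Gamma(A)=0$. Otherwise fix $j\in T\setminus\{0\}$, and divide the tags into classes according to the differences $(y_l-y_j)_{l\in T\setminus\{0,j\}}$. There are at most $(2M)^{t-2}$ classes. Within one class,
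$$(q_y)_T=a_{j,y}(\tau_ye_0+z),\qquad\tau_y=a_{0,y}/a_{j,y},\tag{11}$$
with a common vector $z\in\mathbb R^{T\setminus\{0\}}$.

The function $\phi(\tau)=h_A(\tau e_0+z)$ is convex, and its slopes lie in an interval of length at most one. Its derivative jumps by $\omega_A(q_y,e_0)$ at $\tau_y$. These points are distinct by (9), so the widths in one class sum to at most one. Hence $\Gamma(A)\le\kappa(2/K_0)(2M)^{t-2}$. $\square$

### 4.3 All sequences of subfamily coefficients

Call a sequence $0<w_2\le\dots\le w_k=1$ *$K$-admissible* if $w_s\le K^{\gamma(s,t)}w_t$ for all $2\le t<s\le k$.

**Theorem 4.3 (Sharp comparison).** *Let $k\ge3$ and $K\ge1$.*

*(a) Every bundle model with $k$ hypotheses and at most $K$ tags satisfies*
$$\mathcal V_{(t)}\le\mathcal V_{(s)}\lesssim K^{\gamma(s,t)}\mathcal V_{(t)}\qquad(2\le t<s\le k).$$

*(b) For every $r\ge1$ and every $K$-admissible sequence, there is a sign model of order $r$ with at most $K$ tags such that $\mathcal V_{(k)}>0$ and $\mathcal V_{(t)}/\mathcal V_{(k)}\asymp w_t$ for all $2\le t\le k$.*

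*In particular, for $2\le t<k$, the supremum of $\mathcal V_{(k)}/\mathcal V_{(t)}$ over these models is $\asymp K^{(k-t)/(k-2)}$.*

*Proof of (a).* Monotonicity follows from (2). For the second inequality we use only the form of the program (2). After restricting to $s$ coordinates, we may thus assume $s=k$. Tags with $q_y=0$ have $W_y=0$ and are discarded. Let $A$ attain $\mathcal V_\Theta$.

We first replace each random score by one direction. Choose a simplex $\alpha_0,\dots,\alpha_p$ of largest volume in $F_A(q_y)$, where $p\le k-1$ is the dimension of this face. By Cramer's rule, every point of the face has the form $\alpha_0+\sum_i\theta_i(\alpha_i-\alpha_0)$ with $|\theta_i|\le1$. Since $W_y$ is centred,
$$\mathbb E\,h_{F_A(q_y)}(W_y)\le\sum_{i=1}^p\mathbb E|\langle\alpha_i-\alpha_0,W_y\rangle|\le2k\,\mathbb E\langle z,W_y\rangle_+ ,$$
where $z$ is one of the vectors $\alpha_i-\alpha_0$, or $z=0$ if $p=0$. Put $v_y=\mathbb E[W_y\mathbf 1\{\langle z,W_y\rangle>0\}]$. Then
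$$\mathbb E\,h_{F_A(q_y)}(W_y)\le2k\langle z,v_y\rangle\le2k\,\omega_A(q_y,v_y).\tag{12}$$
For any body $B$, Jensen's inequality on the event $\{\langle z,W_y\rangle>0\}$ and on its complement gives
$$\mathbb E\,h_{F_B(q_y)}(W_y)\ge h_{F_B(q_y)}(v_y)+h_{F_B(q_y)}(-v_y)=\omega_B(q_y,v_y).\tag{13}$$

Pairs with $v_y\in\mathbb Rq_y$ have zero width. Apply Theorem 3.3 to the other pairs. The diameter of $A$ is at most one, so $\Omega\le K$. Using (12), (5), (13) and (3),
$$\mathcal V_\Theta\le2k\sum_T\sum_y\omega_{B_T}(q_y,v_y)\le2k\sum_T\Gamma(B_T)\le2k\,\mathcal V_{(t)}\sum_T\|B_T\|\lesssim K^{\gamma(k,t)}\mathcal V_{(t)}.\qquad\square$$

*Proof of (b).* If $K<k-1$, then all $w_t\asymp1$, and the grid model with $s=2$ suffices. Otherwise put
$$M_2=1,\qquad M_s=\bigl\lfloor(K/(k-1))^{1/(s-2)}\bigr\rfloor\asymp K^{1/(s-2)}\quad(3\le s\le k).$$
Take the disjoint union of the grid models $(s,M_s)$ for $2\le s\le k$, giving each block probability $1/(k-1)$ under every hypothesis. In block $s$, replace $u_{0,y}=1$ by $u_{0,y}=w_s$. There are at most $K$ tags, and
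$$\Gamma=\frac1{k-1}\sum_{s=2}^kw_s\Gamma_s,$$
where $\Gamma_s$ is the functional of the grid model $(s,M_s)$.

By Lemma 4.2, block $t$ alone gives $\mathcal V_{(t)}\gtrsim\kappa w_t$. The same lemma and admissibility give
$$\mathcal V_{(t)}\lesssim\kappa\sum_{s\le t}w_s+\kappa\sum_{s>t}w_sK^{-\gamma(s,t)}\lesssim\kappa w_t .$$
For the last assertion of the theorem, use the admissible sequence $w_t=K^{-(k-t)/(k-2)}$. $\square$

## 5. Comparison without a limit

In Sections 5.1 and 5.2 the experiment is arbitrary, and the statistic maps a finite set $X$ onto $Y$. Points with $f_x=0$ may be deleted.

### 5.1 A sharp bound in terms of merged points

**Theorem 5.1 (Finite experiments).** *For $2\le t<s\le k$,*
$$\delta_{(s)}\lesssim(|X|-|Y|)^{\gamma(s,t)}\,\delta_{(t)}.$$
*Conversely, for every $K$-admissible sequence there are an experiment and a statistic with $|X|=2|Y|\le2K$, $\delta_{(k)}>0$, and $\delta_{(t)}/\delta_{(k)}\asymp w_t$ for all $2\le t\le k$.*

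*Proof.* Again we may assume $s=k$. Merge the points of each fiber one at a time. This writes $G(B)$, for every body $B$, as a sum of $|X|-|Y|$ terms
$$h_B(f)+h_B(g)-h_B(f+g),$$
where the non-negative vectors $f,g$ do not depend on $B$. A term with proportional $f,g$ vanishes. For any other term put $q(\tau)=(1-\tau)f+\tau g$ and $\phi_B(\tau)=h_B(q(\tau))$. The term equals
$$\phi_B(0)+\phi_B(1)-2\phi_B(\tfrac12)=\int_{(0,1)}\min\{\tau,1-\tau\}\,\phi_B''(d\tau).\tag{14}$$
The measure $\phi_B''$ is non-negative and has mass $\omega_B(q(\tau),g-f)$ at $\tau$.

Let $A$ be a polytope attaining $\delta_\Theta$. Then each $\phi_A''$ consists of finitely many atoms. Collect the pairs $(q(\tau),g-f)$ at the atoms in $(0,1)$, over all merges.

For one merge, the normalised widths in Theorem 3.3 are the lengths of distinct edges of the orthogonal projection of $A$ onto $\operatorname{span}(f,g)$. This projection has diameter at most one, hence perimeter at most four. Thus $\Omega\le4(|X|-|Y|)$.

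The polytopes of Theorem 3.3 satisfy $\sum_T\phi_{B_T}''\ge\phi_A''$ on $(0,1)$ for every merge. By (14) and (3),
$$\delta_\Theta=G(A)\le\sum_TG(B_T)\lesssim(|X|-|Y|)^{\gamma(k,t)}\delta_{(t)} .$$
For the converse, take the one-sign version of the model in Theorem 4.3(b), with $\epsilon$ sufficiently small. $\square$

### 5.2 A bound in terms of the number of values

**Theorem 5.2 (Statistics with $K$ values).** *If $|Y|\le K$, $2\le t<s\le k$ and $\delta_{(s)}>0$, then*
$$\delta_{(s)}\lesssim K^{\gamma(s,t)}\,\delta_{(t)}\,\log\frac2{\delta_{(s)}} .$$

We smooth an optimal decision problem so that the loss at one scale can be detected from a single extra bit. Theorem 5.1 then applies to that bit.

*Proof.* Assume $s=k$, and write $\delta=\delta_\Theta$ and $\gamma=\gamma(k,t)$. Let $A\subset[0,1]^\Theta$ attain (1). Put $m_x=|f_x|_1$, $p_x=f_x/m_x$ and $p_y=q_y/|q_y|_1$. The weights $m_x$ define a measure $m$ on $X$ of total mass $k$. Choose $\alpha_y\in F_A(p_y)$, and for $x$ in fiber $y$ define the regret
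$$D_x=h_A(p_x)-\langle\alpha_y,p_x\rangle\in[0,1].$$
Then $\delta=\sum_xm_xD_x$. We shall prove that
$$\tau\,m\{D\ge\tau\}\lesssim K^\gamma\delta_{(t)}\qquad(0<\tau\le1).\tag{15}$$

Fix $\tau$. Let $\mu$ be the uniform probability on $A$ within its affine hull, and define the smooth convex function
$$\Phi(p)=\tau\log\int e^{\langle\alpha,p\rangle/\tau}\,d\mu(\alpha).$$
Let $\mu_y$ be the probability proportional to $e^{\langle\alpha,p_y\rangle/\tau}\mu$. Its mean is $\bar\alpha_y=\nabla\Phi(p_y)$. Define the seminorm
$$n_y(v)=\int|\langle\alpha-\bar\alpha_y,v\rangle|\,d\mu_y(\alpha).$$

*Large regret gives a large seminorm.* Let $x$ lie in fiber $y$ with $D_x\ge\tau$, and put $v=p_x-p_y$. Choose $\alpha^*\in F_A(p_x)$, and let $b=\langle\alpha_y-\alpha^*,p_y\rangle\ge0$. Then $\langle\alpha^*-\alpha_y,v\rangle=D_x+b$. The point
$$\alpha'=\alpha_y+\frac{\tau}{D_x+b}(\alpha^*-\alpha_y)\in A$$
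therefore satisfies $\langle\alpha'-\alpha_y,v\rangle=\tau$ and $\langle\alpha',p_y\rangle\ge h_A(p_y)-\tau$.

For $z\in\{\alpha_y,\alpha'\}$, consider the map $\alpha\mapsto(\alpha+z)/2$ of $A$ into itself. It multiplies volume by at least $2^{-k}$ and lowers $\langle\alpha,p_y\rangle$ by at most $\tau/2$. The image of $\mu_y$ under this map is therefore at most $2^{k+1}\mu_y$. Integrate the identity
$$\frac\tau2=\Bigl\langle\frac{\alpha+\alpha'}2-\bar\alpha_y,v\Bigr\rangle-\Bigl\langle\frac{\alpha+\alpha_y}2-\bar\alpha_y,v\Bigr\rangle$$
against $\mu_y$, bounding each term by its absolute value. This gives
$$n_y(p_x-p_y)\ge2^{-k-3}\tau.\tag{16}$$

*Choice of the bit.* There are linear forms $\ell_1,\dots,\ell_k$ with $|\ell_i|\le n_y\le\sum_i|\ell_i|$. To obtain them, choose a basis of largest determinant in the set $\{\ell:|\ell|\le n_y\}$, within its span, and pad with zeros.

Put $\theta=2^{-k-3}/k$. By (16), every $x$ in the fiber with $D_x\ge\tau$ satisfies one of the $2k$ inequalities $\pm\ell_i(p_x-p_y)\ge\theta\tau$. Hence one of these inequalities holds on a subset $E_y$ carrying at least the fraction $1/(2k)$ of the mass of such points. If $E_y$ is non-empty, the $m$-weighted mean $p_y'$ of the $p_x$ over $E_y$ satisfies $n_y(p_y'-p_y)\ge\theta\tau$.

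Under $\mu_y$, the variable $\zeta=\langle\alpha-\bar\alpha_y,p_y'-p_y\rangle/\tau$ is centred and has $\mathbb E|\zeta|\ge\theta$. We have $e^\zeta\ge\zeta+|\zeta|+e^{-|\zeta|}$, and $u+e^{-u}$ is convex and increasing for $u\ge0$. Therefore
$$\Phi(p_y')-\Phi(p_y)-\langle\bar\alpha_y,p_y'-p_y\rangle=\tau\log\mathbb Ee^\zeta\ge\tau\log(\theta+e^{-\theta})\gtrsim\tau.\tag{17}$$

*Comparison.* Let $G'$ and $\delta'$ refer to the experiment that reports only $y$ and whether $x\in E_y$, with $y$ as the statistic. Sublinearity gives $G'\le G$, so $\delta'_{(t)}\le\delta_{(t)}$.

Let $\widetilde A$ be the convex hull of the vectors
$$\nabla\Phi(p)+\bigl(\Phi(p)-\langle\nabla\Phi(p),p\rangle\bigr)(1,\dots,1),$$
with $p$ ranging over the probability simplex. On the simplex we have $h_{\widetilde A}=\Phi$, $0\le\Phi\le1$ and $\nabla\Phi\in A$. In particular $\widetilde A\subset[-1,2]^\Theta$, so $\|\widetilde A\|\le3k$.

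In fiber $y$, subtract from $\Phi$ its tangent at $p_y$. This leaves the fiber's contribution to $G'(\widetilde A)$ unchanged and makes the term of each cell non-negative. By (17) and Theorem 5.1,
$$\tau\,m\{D\ge\tau\}\lesssim\tau\sum_ym(E_y)\lesssim G'(\widetilde A)\le3k\,\delta'_\Theta\lesssim K^\gamma\delta_{(t)} .$$
This proves (15).

Finally, $\delta=\int_0^1m\{D\ge\tau\}\,d\tau$. The range $\tau\le\delta/(2k)$ contributes at most $\delta/2$. By (15), the remaining range contributes $\lesssim K^\gamma\delta_{(t)}\log(2k/\delta)$. Since $\delta\le1$, the theorem follows. $\square$

### 5.3 Growing tag sets

With a fixed tag set, the family and its worst pair have the same rate $N^{-r/2}$, by Theorem 4.3(a). This fails when the tag set grows.

**Proposition 5.3 (Different rates).** *Fix $k\ge3$ and $r\ge1$. Consider the grid model with $s=k$ and $M=\lceil N^{r/2}\rceil$, observed with $N$ messages. As $N\to\infty$,*
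$$\delta_\Theta\sim\frac\kappa2N^{-r/2},\qquad\delta_{(k-1)}=O(N^{-r}).$$

*Proof.* Put $d_N=d_{\rm TV}(R_N^1,R_N^0)$. By Section 2.3, $d_N\sim\kappa N^{-r/2}$. The segment (10) has $G(A_*)=d_N/2$. Keeping the tag and drawing the histogram from $(R_N^0+R_N^1)/2$ has error $d_N/2$ under every hypothesis. So $\delta_\Theta=d_N/2$.

Let $T=\Theta\setminus\{l\}$. If $l=0$, then $\delta_T=0$. Otherwise take $A\subset\mathbb R^T$ with $\|A\|\le1$, and use the index $j$, the classes and the functions $\phi$ from the proof of Lemma 4.2. Put
$$\Lambda=1+\Xi_N,\qquad g(\sigma)=\mathbb E(\Lambda-\sigma)_+-(1-\sigma)_+ .$$
By (11), tag $y$ contributes to $G(A)$ the amount
$$a_{j,y}\bigl[\mathbb E\phi(\tau_y\Lambda)-\phi(\tau_y)\bigr]=a_{0,y}\int_{(0,\infty)}g(\sigma/\tau_y)\,\phi''(d\sigma).$$
The non-negative function $g$ is nondecreasing on $(0,1]$ and nonincreasing afterwards. It satisfies
$$g(1)=d_N,\qquad\int_0^\infty g(\sigma)\,\frac{d\sigma}\sigma=\mathbb E\Lambda\log\Lambda\le\mathbb E\,\Xi_N^2=\binom Nr^{-1}.$$

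Within a class, $\tau_y$ varies only through the term $\lambda_la_{l,y}/a_{j,y}$. The ratios $a_{l,y}/a_{j,y}$ are distinct members of a geometric progression with ratio $2^{1/M}$, and each is at least $1/4$. Since $\lambda_l\ge1/k$ and $\tau_y\le4$, the numbers $\log\tau_y$ are at least $1/(24kM)$ apart. Comparing a sum with an integral on each side of the maximum of $g$ gives
$$\sum_{y\text{ in the class}}g(\sigma/\tau_y)\le2d_N+24kM\binom Nr^{-1}.$$
Each $\phi''$ has mass at most one, there are at most $(2M)^{k-3}$ classes, and $a_{0,y}\le2M^{2-k}$. Hence
$$G(A)\lesssim\frac{d_N}M+\binom Nr^{-1}=O(N^{-r}).\qquad\square$$

For $k=3$ and $r=1$, about $\sqrt N$ tags thus give a family loss of order $N^{-1/2}$, while all three pairs have loss $O(N^{-1})$.

## 6. Prior work and what is new

- **Shuffle models.** The bundle model, its scores and the program (2) are due to Shvets [Sh], which is the closest earlier work. That paper obtains the ratio $4/3$ in the bundle model and ratios tending to two in a rare-event channel. Its formula for two hypotheses [Sh, Cor. 5.3] takes a maximum over distinct likelihood ratios, and our examples exploit this feature. We make no claim about the rare-event channel. Proposition 4.1 does show that a factor-two bound there cannot follow from collinearity alone.

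- **Pairwise and approximate sufficiency.** The statement for zero loss is the theorem of Halmos and Savage [HS], and (1) is Torgersen's [To]. Le Cam [LC] relates deficiency to insufficiency, and Liese [Li] expresses deficiency through divergences. The bound $\delta_\Theta\le2K\delta_{(2)}$ is elementary and is not claimed as new: rebuild each fiber from the hypothesis that gives it most mass. We know of no earlier bound with an exponent below one for subfamilies of size $t\ge3$, and of no earlier matching examples.

- **Convex geometry.** Minkowski's theorem, the Loomis–Whitney inequality and its dual are classical [Sc, LW, Me]; see [CGG] for further inequalities of this kind. The choices of largest volume or determinant in Sections 4 and 5 are Auerbach's argument. Serre [Se] uses Minkowski polytopes and their volumes to bound a sum of velocity jumps in hard-sphere dynamics. That work suggested using Minkowski's theorem here, although the inequality and its proof are different.

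- **Smoothing.** The function $\Phi$ in Theorem 5.2 is a rescaled log-Laplace transform of the uniform measure on a convex body. The idea of using it as an affinely invariant smoothing comes from the entropic barrier of Bubeck and Eldan [BE].

| Status | Content |
|---|---|
| Quoted | Formulas (1) and (2); the scores in Section 2.3; Minkowski's theorem; the Loomis–Whitney inequality. |
| Proved here | Face transfer (Theorem 3.3); the exact ratio $K$ for collinear scores (Proposition 4.1); sharp exponents and all sequences of ratios, up to constants depending on $k$ (Theorems 4.3 and 5.1); the bound with a logarithm for $K$-valued statistics (Theorem 5.2); different rates with growing tags (Proposition 5.3). |
| Open | Whether the logarithm in Theorem 5.2 is needed for $t\ge3$; the best dependence of the constants on $k$. |

## Use of AI tools

This paper was written by Claude (Anthropic). No proof depends on a computer calculation.
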